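# Optimal Damping Profiles for Nesterov-Type Nash-Equilibrium Seeking in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

## Introduction

Nesterov's accelerated gradient dynamics (NAGD), $\ddot x+\frac3t\dot x+F(x)=0$ [1], can diverge when $F$ is the pseudo-gradient of a game. Paek [2] showed, using Bessel functions of complex argument, that one non-real eigenvalue of a quadratic game produces exponential growth. A remark in that paper considers replacing $3/t$ by another profile $u(t)$. This leads to the question studied here: **among all damping profiles, which is fastest for a game, and how little damping is enough?**

We answer it for $\mu$-strongly monotone, $L$-Lipschitz games with $\mu<L$. The damping is nonnegative and common to all players, restarts are allowed, and trajectories start at rest. Put $\lambda=\mu+i\sqrt{L^2-\mu^2}$.

1. For every profile and at every time, the worst case among all these games, including the nonlinear ones, is a single two-player quadratic game with eigenvalues $\lambda,\bar\lambda$ (Theorem 1). For NAGD, the exact worst-case error factor is therefore $|2J_1(\sqrt\lambda\,t)/(\sqrt\lambda\,t)|$.
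2. The best worst-case decay rate over all profiles is exactly $\max_{T>0}\big(-\frac1T\log|\cos(\sqrt\lambda\,T)|\big)$. It is attained by undamped motion with periodic restarts (Theorem 2).
3. A locally integrable profile that keeps all trajectories bounded must have long-run average at least $\sqrt{(L^2-\mu^2)/\mu}$. Every constant profile above this value gives exponential convergence (Theorem 3).

Earlier work on non-potential fields gives sufficient conditions for particular families of profiles. Attouch and Maingé [3] prove convergence for constant damping $u$ and $c$-cocoercive fields when $cu^2>1$, and Boţ and Csetnek [4] allow variable damping under pointwise conditions of the same type. The closest work is that of Ochoa and Poveda [5] and Ochoa, Abdelgalil and Poveda [6], who stabilize NAGD by restarting it within a sufficient window of periods. For the class considered here, Theorem 1 gives a necessary and sufficient condition on the period, and Theorems 2 and 3 give limits that hold across profiles. We know of no earlier results of either kind.

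Undamped motion with resets is an existing method in optimization [7, 8], where exact rates for constant damping are also known [9]. For a real oscillator, time-dependent damping can produce arbitrarily fast decay [10]. Theorem 2 shows that this is impossible for a non-real eigenvalue with positive real part, and finds the best rate.

## Notations and Preliminaries

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Fix $0<\mu<L$ and write

$$\nu\triangleq\sqrt{L^2-\mu^2},\qquad \lambda\triangleq\mu+i\nu=Le^{i\theta},\qquad \omega\triangleq\sqrt L\,e^{i\theta/2},\qquad 0<\theta<\tfrac\pi2 .$$

Rescaling time reduces every statement below to $L=1$.

### Games and the Pseudo-Gradient

The pseudo-gradient of a game with costs $J_i$ is $F=(\partial J_i/\partial x_i)_i$. We place the equilibrium at the origin. Let $\mathcal F$ be the class of locally Lipschitz maps $F:\mathbb R^n\to\mathbb R^n$, in any dimension, such that

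$$\langle F(x),x\rangle\ge\mu\|x\|^2,\qquad \|F(x)\|\le L\|x\|. \tag{1}$$

It contains all $\mu$-strongly monotone, $L$-Lipschitz pseudo-gradients. One of these belongs to the *rotation game*

$$J_1=\tfrac\mu2x_1^2-\nu x_1x_2,\qquad J_2=\tfrac\mu2x_2^2+\nu x_1x_2 .$$

Under the identification $\mathbb R^2=\mathbb C$, its pseudo-gradient is $F(x)=\lambda x$.

### Damping Profiles

We study

$$\ddot x+u(t)\dot x+F(x)=0,\qquad \dot x(0)=0. \tag{2}$$

To include restarts, we let a *profile* be any Borel measure $u$ on $(0,\infty)$ with values in $[0,\infty]$, and we interpret (2) as

$$\dot x(t)=-\int_0^t k(t,s)F(x(s))\,ds,\qquad k(t,s)\triangleq e^{-u((s,t])}. \tag{3}$$

For a locally integrable function $u$, this is (2) in the usual sense. An atom of mass $c$ multiplies the velocity by $e^{-c}$, so an infinite atom is a restart. The profile $3/t$ gives NAGD. Integrating (3) gives a Volterra equation with locally bounded kernel, which has a unique global solution for each $x(0)$.

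**Lemma 1 (Reduction to step functions).** *For every profile $u$ there are step functions $u_n\ge0$ whose trajectories converge to those of $u$, locally uniformly in time, for every $F\in\mathcal F$ and every $x(0)$.*

*Proof.* On each interval $A=(j/n,(j+1)/n]$, set $u_n=n\min\{u(A),n\}$. For $0<s<t$ and large $n$,

$$k(t+\tfrac1n,s-\tfrac1n)\le k_n(t,s)\le\max\{k(t-\tfrac1n,s+\tfrac1n),e^{-n}\}.$$

The function $h\mapsto k(t+h,s-h)$ is monotone, so $k_n\to k$ almost everywhere. Since $0\le k_n\le1$, dominated convergence and Gronwall's inequality finish the proof. $\square$

### Scope of This Paper

All rates are per unit time of (2). We make no claim about the oracle complexity of discretizations, or about damping that differs between players.

## Projected Dynamics

Let $y=y_u$ solve the scalar equation

$$\ddot y+u\dot y+\lambda y=0,\qquad y(0)=1,\quad \dot y(0)=0, \tag{4}$$

again in the sense of (3). The trajectories of the rotation game are $x(t)=y_u(t)x(0)$. Equation (4) is also the projection of a quadratic game onto a left eigenvector, as in [2].

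The next lemma is the classical Weyl–Titchmarsh sign property, in the form we need. Define the convex cone

$$\mathcal K\triangleq\{a\lambda-b:\ a,b>0\}=\{re^{i\psi}:\ r>0,\ \theta<\psi<\pi\}.$$

**Lemma 2 (Invariant sector).** *Let $u\ge0$ be locally integrable on $[0,\infty)$.*

1. *The solution $y$ never vanishes, and $\zeta\triangleq-\dot y/y$ lies in $\mathcal K$ for $t>0$. It satisfies*
$$\dot\zeta=\lambda+\zeta^2-u\zeta,\qquad \zeta(0)=0. \tag{5}$$
2. *Fix $T>0$, and let $g$ solve $\dot g=-1-(2\zeta-u)g$ with $g(T)=0$. Then $\Im g\ge0$ and $\Im(\lambda g)\ge0$ on $(0,T]$.*

*Proof.* Put $U(t)=\int_0^tu$. Every solution $z$ of the differential equation in (4) satisfies

$$\frac{d}{dt}\big(e^U\bar z\dot z\big)=e^U\big(|\dot z|^2-\lambda|z|^2\big). \tag{6}$$

Integrating (6) over $[0,t]$ with $z=y$ gives $-\bar y\dot y\in\mathcal K$. Hence $y\ne0$ and $\zeta\in\mathcal K$. Equation (5) follows by differentiation.

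Now take $z(t)=y(t)\int_t^Te^{-U}y^{-2}$, a nonzero solution with $z(T)=0$. Then $g=e^Uyz$. Integrating (6) over $[t,T]$ gives $z\neq0$ and $\dot z/z\in\mathcal K$ for $t<T$. Therefore $-1/g=\zeta+\dot z/z\in\mathcal K$. This means that $g=(b-a\bar\lambda)/|b-a\lambda|^2$ for some $a,b>0$, which gives both signs. $\square$

## Worst-Case Analysis for a Fixed Profile

We bound the nonlinear dynamics by a quadratic Lyapunov function with multipliers for the two constraints in (1), as in performance estimation and integral quadratic constraints [11, 12]. Lemma 2 supplies the exact multipliers for every profile.

**Theorem 1 (The rotation game is the worst case).** *For every profile $u$, every $F\in\mathcal F$ and every $t\ge0$, the solution of (2) satisfies*

$$\|x(t)\|\le|y_u(t)|\,\|x(0)\|.$$

*Equality holds for the rotation game.*

*Proof.* By Lemma 1, we may assume that $u$ is a step function. Fix $T>0$ and take $g$ from Lemma 2. Write $\zeta=\xi+i\eta$, $g=g_1+ig_2$ and $m=2\xi-u$. Then $\eta>0$ for $t>0$, and

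$$\dot\xi=\mu+\xi^2-\eta^2-u\xi,\qquad \dot\eta=\nu+m\eta,$$
$$\dot g_1=-1-mg_1+2\eta g_2,\qquad \dot g_2=-mg_2-2\eta g_1 .$$

**Step 1 (Normalization).** Put $X=x/|y|$, $W=\dot X$ and $E=(F(x)-\mu x)/|y|$. Since $\frac d{dt}|y|=-\xi|y|$, equation (2) becomes

$$\dot W=mW-\eta^2X-E.$$

The constraints (1) become $\langle X,E\rangle\ge0$ and $\|E+\mu X\|\le L\|X\|$.

**Step 2 (Lyapunov function).** On $(0,T]$ define

$$V\triangleq(1-\eta g_2)\|X\|^2+2g_1\langle X,W\rangle+\frac{g_2}{\eta}\|W\|^2 .$$

We have

$$\frac{d}{dt}(\eta g_2)=\nu g_2-2\eta^2g_1,\qquad \frac d{dt}\frac{g_2}{\eta}=-\frac{2mg_2}\eta-2g_1-\frac{\nu g_2}{\eta^2}.$$

On differentiating $V$, the terms in $\langle X,W\rangle$ cancel, and

$$\begin{aligned}\dot V&=-\nu g_2\|X\|^2-\frac{\nu g_2}{\eta^2}\|W\|^2-2g_1\langle X,E\rangle-\frac{2g_2}\eta\langle W,E\rangle\\&=-\frac{g_2}\nu\Big\|E+\frac\nu\eta W\Big\|^2-\frac{g_2}\nu\Big(L^2\|X\|^2-\|E+\mu X\|^2\Big)-\frac{2\,\Im(\lambda g)}\nu\langle X,E\rangle .\end{aligned}$$

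By Lemma 2 and Step 1, $\dot V\le0$.

**Step 3 (Endpoints).** Since $g(T)=0$, we have $V(T)=\|x(T)\|^2/|y(T)|^2$. As $t\downarrow0$, $\eta\sim\nu t$, $W=O(t)$ and $g$ stays bounded. Thus $V(t)\to\|x(0)\|^2$, which proves the inequality. $\square$

**Corollary 1 (Bessel bound and exact restart condition).** *For every $F\in\mathcal F$, NAGD started at rest at $t=0$ satisfies the sharp bound*

$$\|x(t)\|\le\Big|\frac{2J_1(\omega t)}{\omega t}\Big|\,\|x(0)\|,$$

*where $J_1$ denotes the Bessel function of order one. Suppose that the velocity and the clock are both reset to zero every $T$ units of time. Then all trajectories of all $F\in\mathcal F$ converge to the equilibrium if and only if $|2J_1(\omega T)|<|\omega|T$.*

*Proof.* For $u=3/t$, the solution of (4) is $y(t)=2J_1(\omega t)/(\omega t)$. With restarts, it is $y(T)^jy(s)$ at time $jT+s$, for $0\le s\le T$. Apply Theorem 1. $\square$

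## Analysis of the Fastest Profile

By Theorem 1, it remains to make $|y_u|$ as small as possible. Without damping, $y=\cos\omega t$. Restarting every $T$ units of time therefore gives the rate $-\frac1T\log|\cos\omega T|$.

This continuous function of $T$ tends to $0$ as $T\downarrow0$, is positive for small $T$, and tends to $-\Im\omega<0$ as $T\to\infty$. Hence

$$\rho_\star\triangleq\max_{T>0}\Big(-\frac1T\log|\cos\omega T|\Big) \tag{7}$$

is positive and is attained at some $T_\star$. Since $\log|y(t)|=-\int_0^t\Re\zeta$, our aim is to prove that

$$\int_0^{t}(\Re\zeta-\rho_\star)\le0 \tag{8}$$

for every step function $u\geq0$. In the lemmas and proofs of this section we take $L=1$.

### Undamped orbits

Write $\zeta=re^{i\psi}$, $S_0=\sin\psi$ and $S_1=\sin(\psi-\theta)$. By (5),

$$\dot\psi=rS_0-S_1/r, \tag{9}$$

which does not involve $u$. The angle increases when $r>r_e(\psi)\triangleq\sqrt{S_1/S_0}$ and decreases when $r<r_e(\psi)$.

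On the closed sector $\mathcal Q\triangleq\{re^{i\psi}:r\ge0,\ \theta\le\psi\le\pi/2\}$, which contains no zero of $\lambda+z^2$, define

$$\tau(\zeta)\triangleq\int_0^\zeta\frac{dz}{\lambda+z^2}=\frac1\omega\arctan\frac\zeta\omega,\qquad I\triangleq\Im\tau,\qquad H(\zeta)\triangleq\Re\int_0^\zeta\frac{z-\rho_\star}{\lambda+z^2}\,dz .$$

Along undamped motion, $\dot\tau=1$ and $\dot H=\Re\zeta-\rho_\star$. In particular, the level curves of $I$ are undamped orbits. With $\Delta=|\lambda+\zeta^2|^2$,

$$\partial_r\tau=\frac{e^{i(\psi-\theta)}+r^2e^{-i\psi}}\Delta,\qquad \Re\,\partial_r\tau>0,$$
$$\partial_rI=\frac{S_1-r^2S_0}\Delta,\qquad \partial_\psi I=r\,\Re\,\partial_r\tau. \tag{10}$$

On each ray, $I$ therefore increases from $0$ to a maximum $I_e(\psi)$ at $r=r_e(\psi)$, and then decreases to $\Im(\pi/2\omega)<0$. The function $I_e$ is continuous and strictly increasing, with $I_e(\theta)=0$.

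For $\theta\le\phi\le s\le\pi/2$, let $r_-(\phi,s)\le r_e(s)\le r_+(\phi,s)$ be the solutions of $I(re^{is})=I_e(\phi)$. They depend continuously on $(\phi,s)$, and $r_-(\theta,s)=0$. Define

$$\Lambda(\phi,s)\triangleq H(r_+e^{is})-H(r_-e^{is}).$$

This is the integral of $\Re\zeta-\rho_\star$ along an undamped arc that starts at angle $s$, turns at angle $\phi$, and returns to angle $s$. (For $\phi=\theta$, the arc starts at the origin.) An instantaneous reduction of the velocity closes the arc into a loop.

We use the angle in place of time as the variable of integration, a device from Miele's method for planar control problems [13]. Put

$$f(r,s)\triangleq\frac{r\,(r\cos s-\rho_\star)}{r^2\sin s-\sin(s-\theta)} .$$

By (9), $(\Re\zeta-\rho_\star)\,dt=f(r,\psi)\,d\psi$ along any trajectory, wherever $\dot\psi\ne0$. In particular,

$$\Lambda(\phi,s)=\int_\phi^s\big[f(r_+(\phi,\sigma),\sigma)-f(r_-(\phi,\sigma),\sigma)\big]\,d\sigma . \tag{11}$$

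The integral converges absolutely because the arc takes finite time.

### Single loops

**Lemma 3 (No loop beats a full restart).** *For $\theta\le\phi\le s\le\pi/2$, we have $\Lambda(\phi,s)\le0$.*

*Proof.* Suppose that the maximum of $\Lambda$ over this compact triangle is positive.

**Step 1 (The boundary).** On the side $\phi=s$, we have $\Lambda=0$.

If $\phi=\theta<s$, then $T=\tau(r_+e^{is})$ is real, and it is positive by (10). Thus $r_+e^{is}=\omega\tan\omega T$, and (7) gives

$$\Lambda=-\log|\cos\omega T|-\rho_\star T\le0.$$

If $\theta<\phi<s=\pi/2$, then $f(r_+,s)<0<f(r_-,s)$. By (11), decreasing $s$ increases $\Lambda$. The maximum is therefore attained in the interior.

**Step 2 (The interior).** At the maximum write $\zeta_\pm=r_\pm e^{is}$, with $0<r_-<r_+$. The triple $(r_-,r_+,s)$ locally maximizes $H(\zeta_+)-H(\zeta_-)$ subject to $I(\zeta_+)=I(\zeta_-)$. This constraint is regular, because $\partial_rI(\zeta_\pm)\neq0$. By Lagrange's rule there is a real $\beta$ such that, with $\kappa=\rho_\star+i\beta$,

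$$\Re\int_{\zeta_-}^{\zeta_+}\frac{z-\kappa}{\lambda+z^2}\,dz=H(\zeta_+)-H(\zeta_-)+\beta\big(I(\zeta_+)-I(\zeta_-)\big)$$

is stationary in all three variables.

Let $h(z)=z(z-\kappa)/(\lambda+z^2)$. Stationarity in $r_\pm$ gives $\Re h(\zeta_\pm)=0$. Stationarity in $s$ gives $\Im h(\zeta_+)=\Im h(\zeta_-)$. So $h(\zeta_\pm)=ic$ for one real number $c$, and

$$h(z)-ic=\frac{(1-ic)(z-\zeta_-)(z-\zeta_+)}{\lambda+z^2}.$$

Setting $z=0$ shows that $(1-ic)e^{2is}\bar\lambda$ is purely imaginary. Hence, for $z=re^{is}$,

$$\Re h(z)=\frac{(r-r_-)(r-r_+)}{|\lambda+z^2|^2}\,\Re\big[(1-ic)(e^{2is}\bar\lambda+r^2)\big]=\frac{r^2(r-r_-)(r-r_+)}{|\lambda+z^2|^2}.$$

This is negative for $r_-<r<r_+$. Integrating along the ray gives

$$\Lambda=\int_{r_-}^{r_+}\Re h(re^{is})\,\frac{dr}r<0,$$

a contradiction. $\square$

**Lemma 4 (Monotonicity in the radius).** *Let $\theta<s\le\pi/2$. Then $r_e(s)\cos s\le\rho_\star$, and $f(\cdot,s)$ is nondecreasing on each of $[0,r_e(s))$ and $(r_e(s),\infty)$.*

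*Proof.* As $\phi\uparrow s$, the quotient $\Lambda(\phi,s)/(r_+-r_-)$ tends to $\partial_rH(r_ee^{is})$. At that point $\partial_r\tau$ is real and positive, so the limit is a positive multiple of $r_e\cos s-\rho_\star$. Lemma 3 gives the first claim.

For the second, evaluate $S_0,S_1$ at the angle $s$. Then

$$(r^2S_0-S_1)^2\,\partial_rf=\rho_\star(r^2S_0+S_1)-2rS_1\cos s\ge2r\sqrt{S_0S_1}\,(\rho_\star-r_e\cos s)\ge0.\qquad\square$$

### Arbitrary profiles

We now compare an arbitrary trajectory with a collection of single loops. Level crossings are assigned to local minima of the angle by the elder rule of persistent homology [14].

**Theorem 2 (The fastest profile).** *For every profile $u$ and every $t\ge0$,*

$$|y_u(t)|\ge e^{-\rho_\star t}.$$

*The profile with no damping except a restart at each multiple of $T_\star$ attains equality at those times. With that profile, every trajectory of every $F\in\mathcal F$ satisfies $\|x(t)\|\le Ce^{-\rho_\star t}\|x(0)\|$, where $C$ depends only on $\mu/L$. Thus $\rho_\star$ is the optimal worst-case decay rate over all profiles.*

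*Proof.* The assertions about the restart profile follow from (7) and Theorem 1. By Lemma 1, it remains to prove (8) on an interval $[0,t_1]$ for a step function $u\ge0$.

**Step 1 (Integration by levels).** Since $\zeta(t)=\lambda t+O(t^2)$, the angle extends to $t=0$ with $\psi(0)=\theta$. It is real-analytic on each closed interval on which $u$ is constant, and by (9) it is $C^1$ on $(0,t_1]$. So $[0,t_1]$ splits into finitely many intervals on which $\psi$ is strictly monotone or constant, and $\psi$ has finitely many critical values.

Where $\psi\ge\pi/2$, we have $\Re\zeta\le0$. Where $\psi$ is constant and less than $\pi/2$, we have $r=r_e(\psi)$, and Lemma 4 gives $\Re\zeta\le\rho_\star$. Discarding these times and changing variables,

$$\int_0^{t_1}(\Re\zeta-\rho_\star)\,dt\le\int_\theta^{\pi/2}\ \sum_{t:\,\psi(t)=s}\operatorname{sgn}(\dot\psi(t))\,f(r(t),s)\,ds . \tag{12}$$

**Step 2 (Comparison with undamped arcs).** While $\zeta\in\mathcal Q$, equations (5), (9) and (10) give

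$$\dot I=-ur\,\partial_rI=\frac{ur^2}\Delta\,\dot\psi . \tag{13}$$

Since $u\ge0$, the quantity $I$ cannot move in the direction opposite to $\psi$.

Fix a level $s\in(\theta,\pi/2)$ that is neither a critical value nor $\psi(t_1)$. Each crossing of this level is an endpoint of exactly one component of $\{t\in[0,t_1]:\psi(t)<s\}$. A component containing $t_1$ has at most one crossing, which is downward. It contributes $-f(r,s)\le-f(0,s)=0$ to the sum in (12).

Let $A$ be any other component. Denote its endpoints by $a<b$, and put $\phi_A=\min_A\psi$.

At $b$ the crossing is upward, so $r(b)>r_e(s)$. The maximal interval ending at $b$ on which $\psi$ is nondecreasing starts at a time $t'\in A$ with $t'=0$ or $\dot\psi(t')=0$. In both cases $I(\zeta(t'))=I_e(\psi(t'))\ge I_e(\phi_A)$. By (13), $I(\zeta(b))\ge I_e(\phi_A)$. Hence $r(b)\le r_+(\phi_A,s)$.

If $a>0$, the crossing at $a$ is downward, so $r(a)<r_e(s)$. The maximal interval starting at $a$ on which $\psi$ is nonincreasing ends at a time in $A$ where $\dot\psi=0$. By (13) again, $I(\zeta(a))\ge I_e(\phi_A)$. Hence $r(a)\ge r_-(\phi_A,s)$.

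If $a=0$, there is no downward crossing. In that case $\phi_A=\theta$ and $f(r_-(\theta,s),s)=0$.

In every case, Lemma 4 shows that $A$ contributes at most

$$f(r_+(\phi_A,s),s)-f(r_-(\phi_A,s),s). \tag{14}$$

**Step 3 (Reassembling the loops).** Assign each component $A$ that omits $t_1$ to the first time at which $\psi$ attains its minimum on $A$. These times lie in a finite set that does not depend on $s$, namely the endpoints of the intervals in Step 1.

Fix such a time $t^*$. The component of $\{\psi<s\}$ containing $t^*$ shrinks as $s$ decreases. If it omits $t_1$ and is assigned to $t^*$ at one level, the same therefore holds at all lower levels above $\psi(t^*)$. So the levels at which a component is assigned to $t^*$ form an interval, with endpoints $\psi(t^*)$ and some $s^*\le\pi/2$.

By (11), the integral of (14) over this interval is $\Lambda(\psi(t^*),s^*)$. The right side of (12) is thus at most a finite sum of values of $\Lambda$, and Lemma 3 proves (8). $\square$

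**Remark 1 (Adaptive rules).** A feedback rule for damping or restarting, when run on the rotation game, produces some profile $u$. Theorem 2 applies to that profile. No such rule has a better worst-case rate than the fixed period $T_\star$.

## Analysis of the Least Stabilizing Damping

For constant $u>0$, the roots of $z^2+uz+\lambda$ lie in the open left half-plane exactly when

$$u>u_c\triangleq\nu/\sqrt\mu .$$

We show that varying $u$ in time cannot lower this threshold on average. The proof uses an explicit instability function of Chetaev type.

**Theorem 3 (The least average damping).** *Let $u\ge0$ be locally integrable on $[0,\infty)$, and put $\gamma=2\mu^2/(4\mu^2+\nu^2)$. There is $c=c(u,\mu,L)>0$ such that, for all $t\ge L^{-1/2}$,*

$$\max_{t-L^{-1/2}\le s\le t}|y_u(s)|\ \ge\ c\,\exp\Big(\gamma\int_0^t(u_c-u)\Big). \tag{15}$$

*In particular:*

1. *If the trajectories of the rotation game are bounded, then $\int_0^tu\ge u_ct-O(1)$.*
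2. *If they converge to the equilibrium, then $\int_0^tu-u_ct\to+\infty$.*

*Conversely, every constant profile $u>u_c$ gives exponential convergence for all $F\in\mathcal F$.*

*Proof.* The converse follows from Theorem 1. For (15), take $L=1$, so that $u_c=\sin\theta/\sqrt{\cos\theta}$ and $\gamma=2/(4+\tan^2\theta)$.

**Step 1 (The instability function).** By Lemma 2, $S_0,S_1>0$ for $t>0$. Define

$$Z\triangleq\big(|y|^2S_0\big)^{1-\gamma}\big(|\dot y|^2S_1\big)^{\gamma},\qquad M\triangleq rS_0+S_1/r\ge2\sqrt{S_0S_1}.$$

From (9), $\dot y/y=-\zeta$ and $\ddot y/\dot y=\lambda/\zeta-u$, we obtain

$$\frac d{dt}\log(|y|^2S_0)=-M\cot\psi,\qquad \frac d{dt}\log(|\dot y|^2S_1)=M\cot(\psi-\theta)-2u .$$

Since $S_0\cos(\psi-\theta)-S_1\cos\psi=\sin\theta$, it follows that

$$\frac d{dt}\log Z=\frac{MD}{S_0S_1}-2\gamma u,\qquad D\triangleq\gamma\sin\theta-(1-2\gamma)S_1\cos\psi .$$

Put $\sigma=S_1/\cos\theta=S_0-\tan\theta\cos\psi>0$. Using $1-2\gamma=\frac\gamma2\tan^2\theta$ and $S_0\le1$,

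$$\frac{D}{\gamma\sin\theta}=1-\frac{\sigma(S_0-\sigma)}2\ge\frac{1+\sigma}2+\frac{(1-\sigma)^2}2\ge\sqrt\sigma\ge\sqrt{S_0\sigma}.$$

Thus $D\ge\gamma u_c\sqrt{S_0S_1}$, and therefore

$$\frac d{dt}\log Z\ge2\gamma(u_c-u). \tag{16}$$

**Step 2 (Removing the velocity).** Let $t\geq1$ and $B=\max_{[t-1,t]}|y|$. For $s\in[t-1,t]$, equation (4) gives

$$|\dot y(s)-k(s,t-1)\dot y(t-1)|\le B.$$

Integration yields $|\dot y(t-1)|\int_{t-1}^tk(s,t-1)\,ds\le3B$. The last integral is at least $k(t,t-1)$, so $|\dot y(t)|\le4B$. Hence $Z(t)\le4^{2\gamma}B^2$. Integrating (16) from $1$ to $t$, with $Z(1)>0$, proves (15). $\square$

The two lower bounds pass to individual quadratic games by projection.

**Corollary 2 (Quadratic games).** *Let $F(x)=\mathcal Gx$, where all eigenvalues of $\mathcal G$ have positive real part. Write the trajectories from rest as $x(t)=Y(t)x(0)$.*

1. *If $\lambda$ is a non-real eigenvalue, then every profile satisfies $\|Y(t)\|\ge e^{-\rho_\star t}$, where $\rho_\star$ is given by (7) with $\omega=\sqrt\lambda$.*
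2. *Among locally integrable profiles $u\ge0$ for which $Y$ is bounded, the infimum of $\liminf_{t\to\infty}\frac1t\int_0^tu$ equals*
$$\max_{\lambda\in\operatorname{spec}\mathcal G}\frac{|\Im\lambda|}{\sqrt{\Re\lambda}} .$$

*Proof.* By conjugation, assume $\Im\lambda>0$. If $w^\top\mathcal G=\lambda w^\top$ with $w\ne0$, then $w^\top Y(t)=y_u(t)w^\top$, so $\|Y(t)\|\ge|y_u(t)|$. Apply Theorems 2 and 3 with $\mu=\Re\lambda$ and $L=|\lambda|$. Every constant profile above the displayed maximum makes the first-order system matrix Hurwitz. $\square$

**Remark 2 (Profiles with vanishing average).** In the presence of a non-real eigenvalue as above, (15) gives exponential instability for every locally integrable profile whose average tends to zero. The instability found in [2] is therefore not specific to $3/t$. It persists for slower decay, and for damping concentrated in pulses of any size, as long as the average vanishes.

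## Worked Examples

### Ill-conditioned games

As $\mu/L\to0$, the exact worst-case rates of three optimally tuned families are as follows.

| Profile | Best worst-case rate |
|---|---|
| No damping, periodic restarts (optimal among all profiles) | $\big(\frac{\sqrt2}{3}+o(1)\big)\,\mu^{3/2}/L$ |
| Constant damping | $\big(\frac{2}{3\sqrt3}+o(1)\big)\,\mu^{3/2}/L$ |
| NAGD, periodic restarts | $\big(\frac13+o(1)\big)\,\mu^{3/2}/L$ |

To verify this, take $L=1$ and $\mu\le\frac12$. Both $\cos z$ and $2J_1(z)/z$ have the form $\prod_j(1-z^2/E_j)$ with $E_j\asymp j^2$. With $q_j=T^2/E_j$, there are absolute constants $c,C>0$ such that

$$\log|y(T)|^2\ge\sum_j\log(1+q_j^2)-4\mu\sum_j\frac{q_j}{1+q_j^2}\ge c\min\{T^4,T\}-C\mu\min\{T^2,T\}.$$

For small $\mu$, a positive rate therefore requires $T=O(\sqrt\mu)$. In that range, Taylor expansion gives the rates

$$\frac{\mu T}2-\frac{T^3}{12}+O(\mu^{5/2})\qquad\text{and}\qquad\frac{\mu T}8-\frac{T^3}{384}+O(\mu^{5/2}).$$

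The leading terms are largest at $T=\sqrt{2\mu}$ and $T=4\sqrt\mu$, which gives the first and third rows.

For constant damping, the slower characteristic root is $-\zeta$, where $\zeta$ is the equilibrium of (5) in the upper half-plane. The stabilizing constants correspond to $\zeta=r_e(s)e^{is}$ with $\theta<s<\pi/2$. The best rate is thus

$$\max_s r_e(s)\cos s\sim\max_{0\le\delta\le\mu}\delta\sqrt{\mu-\delta}=\frac{2}{3\sqrt3}\,\mu^{3/2}.$$

Optimally restarted NAGD is consequently slower than the optimum by a factor tending to $\sqrt2$.

### The game with eigenvalues $6\pm1.5i$

For the game in Figure 5 of [2], NAGD diverges at the rate $\Im\omega\approx0.30$. Evaluating the formulas above gives the following values.

- No locally integrable profile with long-run average below $1.5/\sqrt6\approx0.61$ keeps the trajectories bounded.
- The best constant damping converges at a rate of about $1.61$.
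- Undamped motion restarted every $T_\star\approx0.61$ units of time converges at the rate $\rho_\star\approx2.66$, which no profile exceeds.
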